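# A Smoothness Threshold for Unclipped Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when on-line kernel ridge regression can be run without clipping its predictions. For bounded outcomes and a kernel reproducing the Sobolev space $H^s$ on a cube, the worst-case regret is sub-linear if and only if $s\le 3/2$. For the Matérn kernels on an interval we find the exponent of the regret for every smoothness $\nu$. It is optimal if and only if $\nu\le(1+\sqrt{17})/8$.

## 1 Introduction

Kernel ridge regression becomes an on-line algorithm if it is refitted after every example. Zhdanov and Kalnishkan [ZK11] proved an identity between its on-line and batch losses and drew two conclusions of different kinds. If the outcomes lie in a known interval and the predictions are clipped to it, the on-line loss exceeds the regularised batch loss by at most a multiple of a log-determinant (their Corollary 2). Without clipping, for a continuous kernel on a compact domain, the ratio of the two losses tends to 1 along every sequence on which they diverge (their Corollary 4).

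We ask whether the second conclusion is uniform over sequences with bounded outcomes. If it is, we ask further whether the clipping in the first conclusion gains anything.

Both answers depend on the smoothness of the kernel. For a kernel reproducing $H^s([0,1]^n)$, the convergence is uniform if $s\le3/2$. If $s>3/2$, the regret can be linear in the number of steps $T$, even against the predictor that always outputs 0. For example, the worst-case regret with the Laplace kernel has order $\sqrt T$ in dimension one, is $o(T)$ in dimension two, and has order $T$ in every higher dimension.

For the Matérn kernel of smoothness $\nu$ on an interval, the exponent of the worst-case regret is
$$\max\left(\frac1{2\nu+1},\ \min\left(2-\frac1\nu,\ 1\right)\right).$$
The first term is the exponent for clipped ridge regression. Clipping therefore improves the exponent exactly when $\nu>(1+\sqrt{17})/8\approx0.64$. Between $\nu=1/2$ and this value, individual predictions can be polynomially large in $T$ and yet the regret has the optimal order.

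Earlier worst-case results mostly concern modified algorithms. The linear bound for clipped ridge regression is due to [AW01]. Aggregating algorithm regression [Vov01, AW01] and its kernel version [GKV04] shrink the prediction and need no clipping, an advantage pointed out in [JGR19]. Rates for the kernel version on Sobolev spaces are obtained in [ZGGR21], and nearly matching lower bounds for the penalised regret are given in [BHW21].

For the unmodified algorithm, the bound in Section 11.7 of [CBL06] contains the largest loss suffered on a single step, and the bounds of [OMP21] assume stochastic outcomes. Theorem 3 of [Vov01] exhibits a failure of ridge regression, but it uses unbounded signals. The sensitivity of predictions to bounded changes of the outcomes is also studied for misspecified bandits. There [BK21] uses an estimate equivalent to (2) and (3) below, and [MS26] bounds Lebesgue constants under spectral assumptions. We know of no earlier result locating either of our two thresholds.

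Several analytic tools are borrowed. The first theorem uses the truncation theorem of Bourdaud and Meyer [BM91] and, at $s=3/2$, Hedberg's theorem on spectral synthesis [Hed81, AH96]. The second uses the prediction formula for fractional Brownian motion (see [GN96]) and its counterpart for an interval (see [AJS18b]). For $\nu>1/2$ the maximum principle fails [AJS18a], and the main step of our proof is a sharp bound on the size of this failure.

Section 2 fixes the notation, Section 3 states the theorems, and Section 4 derives corollaries. The proofs occupy Sections 5 and 6. The appendices prove the prediction formula and a cut-off inequality in the forms we need.

## 2 Kernels, Ridge Regression, and Regret

### 2.1 Kernels

Let $\mathcal K$ be a continuous kernel on $X=[0,1]^n$. We write $\mathcal F$ for its reproducing kernel Hilbert space (RKHS), $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathcal F$, and $c_{\mathcal F}^2=\max_x\mathcal K(x,x)$.

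We call $\mathcal K$ a *Sobolev kernel of order* $s>n/2$ if $\mathcal F$ is $H^s(X)$ with an equivalent norm. Here $H^s(X)$ consists of the restrictions of functions from $H^s(\mathbb R^n)$.

A *Matérn kernel of smoothness* $\nu>0$ is $\mathcal K(x,z)=m(x-z)$, where the Fourier transform of $m$ is a positive multiple of $(b^2+|\xi|^2)^{-\nu-n/2}$ for some $b>0$. It is a Sobolev kernel of order $\nu+n/2$. The case $\nu=1/2$ is the Laplace kernel $e^{-b|x-z|}$. For $n=1$ we use the following standard facts:

- $m'(u)<0$ for $u>0$;
- as $u\downarrow0$, the difference $m(0)-m(u)$ is $O(u^{2\nu})$ if $\nu<1$ and $O(u^2\ln(1/u))$ if $\nu=1$.

### 2.2 The Batch Setting

A sample consists of signals $x_i\in X$ and outcomes $y_i$. *All outcomes in this paper lie in $[-1,1]$*; for outcomes in $[-Y,Y]$ the regret is multiplied by $Y^2$.

Given a ridge $a>0$, the *ridge regression function* $f$ minimises $\sum_i(f(x_i)-y_i)^2+a\|f\|^2$ over $\mathcal F$. Put
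$$Q(g,h)=\langle g,h\rangle+\frac1a\sum_ig(x_i)h(x_i).$$
The minimiser is linear in the outcomes and satisfies
$$Q(f,g)=\frac1a\sum_iy_ig(x_i)\quad(g\in\mathcal F),\qquad f=\frac1a\sum_i(y_i-f(x_i))\,\mathcal K(x_i,\cdot).\tag{1}$$
Taking $g=f$ and applying the Cauchy–Schwarz inequality gives
$$\|f\|^2\le Q(f,f)\le\frac1a\sum_iy_i^2.\tag{2}$$

Let $K$ be the kernel matrix and $k(x)$ the column vector of the values $\mathcal K(x_i,x)$. The *variance* at $x$ is
$$d(x)=\mathcal K(x,x)-k(x)'(K+aI)^{-1}k(x)=\max_{g\ne0}\frac{g(x)^2}{Q(g,g)}.\tag{3}$$
The second equality holds because $h=\mathcal K(x,\cdot)-k(x)'(K+aI)^{-1}k(\cdot)$ satisfies $Q(h,g)=g(x)$ for all $g$.

### 2.3 The On-line Setting

On step $t$ the algorithm outputs $\gamma_t=f(x_t)$, where $f$ is the ridge regression function of the first $t-1$ examples. Let $d_t$ be the variance at $x_t$ for these examples, and let
$$L_T=\sum_{t=1}^T(\gamma_t-y_t)^2,\qquad M_T=\min_{f\in\mathcal F}\left(\sum_{t=1}^T(f(x_t)-y_t)^2+a\|f\|^2\right).$$
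Theorem 1 of [ZK11] states that $M_T=\sum_{t\le T}(\gamma_t-y_t)^2/(1+d_t/a)$. Hence the *regret* is
$$L_T-M_T=\sum_{t=1}^T\frac{d_t}{a}\cdot\frac{(\gamma_t-y_t)^2}{1+d_t/a}.\tag{4}$$
In particular, appending examples never reduces the regret.

Let $R(T,a)$ be the supremum of (4) over all sequences of length $T$, and put $\tau=T/a$. Since $d_t\le c_{\mathcal F}^2$ and $M_T\le T$, we have
$$L_T-M_T\le c_{\mathcal F}^2M_T/a\le c_{\mathcal F}^2\tau.\tag{5}$$
The first inequality is the multiplicative bound of [ZK11].

We fix $a_0>0$ and allow any $a\ge a_0$, so the ridge may depend on $T$. The letters $c$ and $C$ denote positive constants depending only on the kernel and $a_0$. Bounds on the worst-case regret are asserted for all sufficiently large $\tau$, and $U\asymp V$ means $cV\le U\le CV$.

## 3 The Thresholds

**Theorem 1.** *Let $\mathcal K$ be a Sobolev kernel of order $s>n/2$ on $[0,1]^n$.*

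1. *If $s\le3/2$, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$M_T\le L_T\le\left(1+\frac\varepsilon a\right)M_T+C_\varepsilon$$
*for all $T$, all $a\ge a_0$, and all sequences. In particular, $R(T,a)=o(\tau)$ as $\tau\to\infty$.*
2. *If $s>3/2$, then $R(T,a)\asymp\tau$.*

*The conclusion of Part 2 also holds for the Gaussian kernel $e^{-b|x-z|^2}$, the linear kernel $x'z$, and the polynomial kernels $(1+x'z)^p$, $p=1,2,\ldots$*

For a fixed ridge, Part 1 says that $L_T/M_T\to1$ uniformly as $M_T\to\infty$. Part 2 says that above the threshold the simple bound (5) has the right order.

**Theorem 2.** *Let $\mathcal K$ be a Matérn kernel of smoothness $\nu$ on $[0,1]$, and let $\nu_*=(1+\sqrt{17})/8$.*

1. *We have*
$$R(T,a)\asymp\begin{cases}\tau^{1/(2\nu+1)}&\text{if }0<\nu<\nu_*,\\ \tau^{2-1/\nu}&\text{if }\nu_*<\nu<1,\\ \tau&\text{if }\nu>1.\end{cases}$$
*For $\nu=\nu_*$ we have $c\tau^{1/(2\nu+1)}\le R(T,a)\le C\tau^{1/(2\nu+1)}\ln\tau$. For $\nu=1$ we have $c\tau/\ln\tau\le R(T,a)=o(\tau)$.*
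2. *For $0<\nu<1$, ridge regression clipped to $[-1,1]$ has loss at most $M_T+C\tau^{1/(2\nu+1)}$. Every learner has loss at least $M_T+c\tau^{1/(2\nu+1)}$ on some sequence.*

Part 2 is essentially known (cf. [ZK11, BHW21, ZGGR21]) and is included for comparison. The exponent in Part 1 decreases to $(5-\sqrt{17})/2\approx0.438$ at $\nu_*$ and then increases to 1.

Together the theorems give the exponent for every Matérn kernel in every dimension, except when $n=2$ and $\nu\le1/2$. In that case we prove only that the regret is sub-linear.

### 3.1 The Case of the Linear Kernel

The mechanism behind the lower bounds is visible in an elementary example, for which we claim no novelty. Take $\mathcal K(x,z)=xz$, $a=1$, and $T-1$ copies of the example $(\varepsilon,1)$, where $\varepsilon=(T-1)^{-1/2}$. The fitted slope is $1/(2\varepsilon)$ and $d(1)=1/2$. By (4), a final example $(1,0)$ adds $(T-1)/12$ to the regret. The sequence depends on $T$, so this does not contradict Corollary 4 of [ZK11].

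A rough kernel can fit a steep slope locally without carrying it across the domain. The adversary can respond by imposing the slope along a whole hyperplane. Functions in $H^s$ have a normal derivative on a hyperplane exactly when $s>3/2$, which explains why the threshold does not depend on the dimension.

## 4 Corollaries

### 4.1 A Comparison with the Zero Predictor

The lower bounds hold against a much weaker benchmark than $M_T$.

**Corollary 1.** *For every kernel, the supremum of $L_T-\sum_{t\le T}y_t^2$ over sequences of length $T$ lies between $R(\lfloor T/2\rfloor,a)$ and $R(T,a)$.*

*Proof.* The upper bound follows from $M_T\le\sum y_t^2$. For the lower bound, take any sequence of length $\lfloor T/2\rfloor$ and append the same signals with the opposite outcomes. If $T$ is odd, add one example with outcome 0. Then $\sum y_tg(x_t)=0$ for every $g$, so $M_T=\sum y_t^2$. By (4), the regret is at least that of the first half. ∎

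For a fixed ridge and the kernels of Theorem 1, Part 2, we thus obtain sequences with $L_T-M_T$ of order $T$. By (5), $M_T$ is also of order $T$ on these sequences. So $M_T\to\infty$ while $L_T/M_T$ stays away from 1.

### 4.2 Tuning the Ridge

Suppose that $T$ is known and we compete with the unit ball of $\mathcal F$. Let
$$R^*(T)=\inf_{a\ge1}\ \sup\left(L_T-\min_{\|f\|\le1}\sum_{t=1}^T(f(x_t)-y_t)^2\right),$$
where the supremum is over all sequences of length $T$.

**Corollary 2.** *If $R(T,a)\asymp\tau^\theta$ for $a\ge1$, where $0<\theta\le1$, then $R^*(T)\asymp T^{\theta/(1+\theta)}$. In particular, $R^*(T)\asymp\sqrt T$ for all the kernels of Theorem 1, Part 2.*

*Proof.* Put $a_T=T^{\theta/(1+\theta)}$. The supremum is at most $a+R(T,a)$, and $a=a_T$ gives the upper bound.

If $a\le a_T$, the lower bound follows from Corollary 1. If $a>a_T$, fix $x$ with $\mathcal K(x,x)=c_{\mathcal F}^2$ and repeat the example $(x,y)$ with $y=\min(1,c_{\mathcal F})$. A function from the unit ball fits it exactly. The error on step $t$ is $y/(1+(t-1)c_{\mathcal F}^2/a)$, which is at least $y/(1+c_{\mathcal F}^2)$ for $t\le a_T$. ∎

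For the Gaussian kernel the log-determinant is $O(\ln^{n+1}T)$ [SKKS10], so clipped ridge regression has polylogarithmic regret. Without clipping, no ridge $a\ge1$ achieves a smaller order than $\sqrt T$.

## 5 Truncation and a Proof of Theorem 1

### 5.1 Two Lemmas on Variances

The first lemma is a quantitative form of Lemma 1 in [ZK11].

**Lemma 1.** *Let $\eta>0$ and $U\subseteq X$, and suppose that $2\|\mathcal K(x,\cdot)-\mathcal K(z,\cdot)\|^2\le\eta$ for all $x,z\in U$. Then at most $1+2a/\eta$ steps have both $x_t\in U$ and $d_t>\eta$.*

*Proof.* Suppose that $x_t$ and $j\ge1$ earlier signals lie in $U$. For each such signal $x_i$ and every $g\in\mathcal F$ we have $g(x_t)^2\le2g(x_i)^2+\eta\|g\|^2$. Averaging over these signals and using (3) gives $d_t\le\max(2a/j,\eta)$. Thus $d_t>\eta$ forces $j<2a/\eta$. ∎

The second lemma converts one large prediction into regret.

**Lemma 2.** *If a sample of size $N$ has ridge regression function $f$, then $R(N+\lceil a\rceil,a)\ge c\,d(x)f(x)^2$ for every $x$.*

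*Proof.* Append $\lceil a\rceil$ copies of $(x,0)$. After $j$ copies, both the prediction and the variance at $x$ have been divided by $1+jd(x)/a$. For $j<\lceil a\rceil$ this factor is at most $1+c_{\mathcal F}^2$. Each new term of (4) is therefore at least $d(x)f(x)^2(1+c_{\mathcal F}^2)^{-3}/(a+c_{\mathcal F}^2)$. ∎

### 5.2 Smooth Kernels

We prove Part 2. The upper bound is (5). For the lower bound write $x=(u,\zeta)$ with $u\in[0,1]$ and $\zeta\in[0,1]^{n-1}$; if $n=1$, then $\zeta$ is absent.

Each kernel in question has the following two properties.

- The space $\mathcal F$ embeds continuously in $H^s(X)$ for some $s>3/2$.
- It contains a function $h$ equal to $u$ or, in the Gaussian case, to $ue^{-b|x|^2}$.

For $\phi\in\mathcal F$ let $\bar\phi(u)=\int\phi(u,\zeta)\,d\zeta$. This averaging is bounded from $H^s(X)$ to $H^s([0,1])$. Since $s>3/2$, the latter space embeds in $C^{1,\beta}$ for some $\beta>0$. Hence the functionals $\ell_\varepsilon(\phi)=(\bar\phi(\varepsilon)-\bar\phi(0))/\varepsilon$ converge in the norm of the dual space $\mathcal F^*$ to $\ell_0(\phi)=\bar\phi'(0)$ as $\varepsilon\to0$. Note that $\ell_0(h)>0$.

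Let $N=\lfloor T/4\rfloor$ and $\varepsilon=\sqrt{a/N}$, so that $\varepsilon^{-2}\asymp\tau$. Consider the sample consisting of the examples $((\varepsilon,\zeta_i),1)$ and $((0,\zeta_i),-1)$, $i=1,\ldots,N$. Let $f$ be its ridge regression function and $g=\varepsilon f$. By (1) and (2),
$$Q(g,\phi)=\ell(\phi):=\frac1{N\varepsilon}\sum_{i=1}^N\big(\phi(\varepsilon,\zeta_i)-\phi(0,\zeta_i)\big),\qquad Q(g,g)\le2.$$

Let $\omega$ be the modulus of continuity of $x\mapsto\mathcal K(x,\cdot)$. If the $\zeta_i$ are independent and uniform, then $\ell$ has mean $\ell_\varepsilon$ and
$$\mathbf E\|\ell-\ell_\varepsilon\|^2\le\frac{\omega(\varepsilon)^2}{N\varepsilon^2}\le\frac{\omega(\varepsilon)^2}{a_0}.$$
We can therefore choose the $\zeta_i$ so that $\|\ell-\ell_0\|\to0$ as $\tau\to\infty$.

Since $|h|\le\varepsilon$ at the signals, $Q(h,h)\le\|h\|^2+2$. For large $\tau$ it follows that
$$\ell(g)=Q(g,g)\ge\frac{Q(g,h)^2}{Q(h,h)}=\frac{\ell(h)^2}{Q(h,h)}\ge c_1,$$
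where $c_1>0$ depends only on the kernel.

Finite linear combinations of evaluations are dense in $\mathcal F^*$. Fix one, $\ell_*$, within distance $c_1/4$ of $\ell_0$. As $\|g\|\le\sqrt2$, we have $\ell_*(g)\ge c_1/2$ for large $\tau$. Hence $|g(x)|\ge c$ at some point $x$. At this point $f(x)^2\ge c\tau$, and (3) gives $d(x)\ge g(x)^2/2\ge c$. For large $\tau$ we have $2N+\lceil a\rceil\le T$, and Lemma 2 completes the proof of Part 2.

### 5.3 Rough Kernels

Call $\phi\in\mathcal F$ *subordinate* to $g\in\mathcal F$ if $\phi g\ge0$ everywhere and there is $\delta>0$ such that $\phi$ vanishes wherever $|g|\le\delta$.

**Lemma 3.** *For a Sobolev kernel of order $s\le3/2$, every $g\in\mathcal F$ is a weak limit of functions subordinate to it.*

*Proof for $s<3/2$.* By the theorem of Bourdaud and Meyer [BM91], $\||u|\|_{H^s}\le C\|u\|_{H^s}$ on $\mathbb R^n$ for $0<s<3/2$. The same inequality follows on $X$ by extension and restriction. The functions $(g-\delta)_+-(-g-\delta)_+$, $0<\delta<1$, are therefore bounded in $\mathcal F$. They are subordinate to $g$ and converge to it pointwise as $\delta\to0$. In an RKHS, a norm-bounded sequence that converges pointwise converges weakly. ∎

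The case $s=3/2$ is treated in Subsection 5.4.

**Lemma 4.** *For a Sobolev kernel of order $s\le3/2$ and every $\eta>0$ there is $B_\eta$ such that every ridge regression function satisfies $\max|f|\le\eta\|f\|+B_\eta$.*

*Proof.* Otherwise there are ridge regression functions $f_j$ with $\max|f_j|>\eta\|f_j\|+j$. In particular, $\|f_j\|\to\infty$. The unit ball of $\mathcal F$ is weakly compact and equicontinuous. Along a subsequence, $f_j/\|f_j\|$ therefore converges both weakly and uniformly to some $g$ with $\max|g|\ge\eta$.

Let $\phi$ be subordinate to $g$. For large $j$, at every point where $\phi\ne0$ the function $f_j$ has the sign of $\phi$ and exceeds 1 in absolute value. By (1), applied to the sample and ridge defining $f_j$,
$$\langle f_j,\phi\rangle=\frac1a\sum_i(y_i-f_j(x_i))\,\phi(x_i)\le0.$$
Thus $\langle g,\phi\rangle\le0$. Lemma 3 now gives $\|g\|^2\le0$, a contradiction. ∎

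We can now prove Part 1. The steps with $d_t\le\varepsilon/2$ contribute at most $\varepsilon M_T/(2a)$ to (4). By Lemma 1 and the compactness of $X$, there are at most $Da$ other steps, where $D$ depends only on $\varepsilon$, $a_0$, and the kernel.

The function used on step $t$ satisfies $a\|f\|^2\le M_{t-1}\le M_T$. By Lemma 4, the other steps contribute at most
$$Dc_{\mathcal F}^2\left(1+B_\eta+\eta\sqrt{M_T/a}\right)^2\le2Dc_{\mathcal F}^2\left((1+B_\eta)^2+\eta^2M_T/a\right).$$
It remains to choose $\eta$ with $4Dc_{\mathcal F}^2\eta^2\le\varepsilon$.

### 5.4 The Critical Order

Let $s=3/2$, so that $n\le2$. We work in $\mathbb R^{n+1}$, where functions from $H^2$ are continuous. "Quasi-everywhere" means outside a set of zero $H^1$-capacity. We use three facts from [AH96].

(i) Quasi-every point is a Lebesgue point of a given function from $H^1$, and the Lebesgue values form its quasi-continuous representative (Theorem 6.2.1).

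(ii) Finite subsets of $\mathbb R^2$ and sets of finite length in $\mathbb R^3$ have zero capacity (Theorem 5.1.9).

(iii) Let $G\in H^2(\mathbb R^{n+1})$ vanish on a closed set $Z$, and let $\nabla G$ vanish quasi-everywhere on $Z$. Then $G$ is a limit in $H^2$ of functions $\chi G$ with $\chi\in C_c^\infty(\mathbb R^{n+1}\setminus Z)$ and $0\le\chi\le1$ (Hedberg's theorem, Theorem 9.1.3).

*Proof of Lemma 3 for $s=3/2$.* Identify $\mathbb R^n$ with a coordinate hyperplane of $\mathbb R^{n+1}$. By the trace theorem, $g$ is the restriction to $X$ of some $G\in H^2(\mathbb R^{n+1})$. We may take $G$ even in the last variable. Let $Z=\{x\in X:g(x)=0\}$.

It suffices to show that $\nabla G=0$ quasi-everywhere on $Z$. Indeed, the restrictions of the functions $\chi G$ from (iii) then converge to $g$ in $\mathcal F$. They are subordinate to $g$ because $|g|$ is bounded away from zero on the compact set $X\cap\operatorname{supp}\chi$.

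Let $z\in Z$ be a Lebesgue point of $\nabla G$ with value $p\ne0$. Since $G$ is even, $p\in\mathbb R^n$. Write $\operatorname{av}_{z,r}$ for the average over the ball with centre $z$ and radius $r$. Integrating along radii gives, as $r\to0$,
$$\operatorname{av}_{z,r}|G(\cdot)-p'(\cdot-z)|\le r\int_0^1\operatorname{av}_{z,tr}|\nabla G-p|\,dt=o(r).$$
Thus $z$ belongs to one of the countably many sets
$$Z_{q,j}=\left\{z\in Z:\ \operatorname{av}_{z,r}|G(\cdot)-q'(\cdot-z)|\le|q|r/34\ \text{ for all }r\le1/j\right\},$$
where $q\in\mathbb Q^n\setminus\{0\}$ and $j\in\mathbb N$.

Take $z_1,z_2\in Z_{q,j}$ at distance $r\le1/(2j)$. The ball of radius $r$ about $z_1$ lies in the ball of radius $2r$ about $z_2$. Averaging over the smaller ball gives
$$|q'(z_1-z_2)|\le(1+2^{n+2})|q|r/34\le|q|r/2.$$
For $n=1$ this shows that $Z_{q,j}$ is finite. For $n=2$ it shows that $Z_{q,j}$ is covered by finitely many bounded Lipschitz curves. By (ii), every $Z_{q,j}$ has zero capacity, and (i) completes the proof. ∎

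## 6 Fractional Brownian Motion and a Proof of Theorem 2

The case $\nu>1$ and the upper bound for $\nu=1$ follow from Theorem 1. We prove the remaining lower bounds first.

### 6.1 Lower Bounds

Let $\nu\le1$ and $N=\lfloor T/4\rfloor$. Take $N$ copies each of $(0,-1)$ and $(\varepsilon,1)$. By (1),
$$f(x)=\frac{N\,(m(x-\varepsilon)-m(x))}{a+N(m(0)-m(\varepsilon))}.$$
Choose $\varepsilon=\tau^{-1/(2\nu)}$ if $\nu<1$ and $\varepsilon=(\tau\ln\tau)^{-1/2}$ if $\nu=1$. The denominator is then at most $Ca$, so $f(1)\ge c\tau\varepsilon$. Substituting into (3) a fixed smooth function that vanishes on $[0,1/2]$ but not at 1 gives $d(1)\ge c$. By Lemma 2, $R(T,a)\ge c\tau^{2-1/\nu}$ for $\nu<1$, and $R(T,a)\ge c\tau/\ln\tau$ for $\nu=1$.

For the rest of the section let $\nu<1$ and $s=\nu+1/2$.

Take $x_t=t/T$ and let the outcomes be independent random signs. Every learner has expected loss at least $T$. Let $\tilde d_t$ be the variance at $x_t$ given all the other signals. For the vector of outcomes $y$ we have $M_T=ay'(K+aI)^{-1}y$, also by Theorem 1 of [ZK11]. Hence
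$$\mathbf EM_T=a\operatorname{tr}(K+aI)^{-1}=\sum_t\frac a{a+\tilde d_t}.$$
Put $r=\tau^{-1/(2\nu+1)}$. A smooth bump $g$ of height 1 and width $r$ centred at $x_t$ has $Q(g,g)\le C(r^{-2\nu}+\tau r)\le Cr^{-2\nu}$. So $\tilde d_t\ge cr^{2\nu}$ by (3), and the expected regret is at least
$$\sum_t\frac{\tilde d_t}{a+\tilde d_t}\ge c\tau r^{2\nu}=c\tau^{1/(2\nu+1)}.$$
This proves all the lower bounds in Theorem 2.

### 6.2 The Size of the Overshoot

For the upper bounds we first study the covariance of fractional Brownian motion,
$$\mathcal K_B(x,z)=\tfrac12\left(|x|^{2\nu}+|z|^{2\nu}-|x-z|^{2\nu}\right)=c_\nu\int(e^{ix\xi}-1)(e^{-iz\xi}-1)|\xi|^{-2s}d\xi,$$
as a kernel on $\mathbb R$. In this subsection and the next, all notation refers to this kernel.

Its RKHS $\mathcal F_B$ consists of the real functions $f(x)=\int(e^{ix\xi}-1)\hat f(\xi)\,d\xi$ for which $\|f\|^2=c_\nu^{-1}\int|\xi|^{2s}|\hat f|^2$ is finite. Restriction to a bounded interval maps $\mathcal F_B$ boundedly into $H^s$. Conversely, $\mathcal F_B$ contains every compactly supported function from $H^s$ that vanishes at 0. The reproducing property gives
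$$|f(x)-f(z)|\le\|f\|\,|x-z|^\nu.\tag{6}$$

For $\nu\le1/2$ there is a maximum principle. In this range $\mathcal F_B$ consists of the continuous functions with $f(0)=0$ and finite energy. The energy is $\iint(f(x)-f(z))^2|x-z|^{-2-2\nu}dx\,dz$ if $\nu<1/2$ and $\int f'^2$ if $\nu=1/2$, and it is proportional to $\|f\|^2$. Clipping to $[-1,1]$ increases neither the energy nor the loss. Since the minimiser is unique, every ridge regression function satisfies $|f|\le1$ on $\mathbb R$.

Now let $1/2<\nu<1$, and put
$$\sigma=\nu-\tfrac12,\qquad\kappa=\sin\pi\sigma<1,\qquad p(v)=\frac{\kappa}{\pi v^{1+\sigma}(1+v)}.$$
For $w\ge0$ define
$$(Pw)(r)=\int_0^\infty p(v)w(rv)\,dv=\frac\kappa\pi\,r^\sigma\int_0^\infty\frac r{r+v}\,\frac{w(v)}{v^{1+\sigma}}\,dv.\tag{7}$$
The next proposition replaces the maximum principle. It is proved in Appendix A.

**Proposition 1.** *Let $\phi(x)=b_0+\sum_{i\ge1}b_i|x-z_i|^{2\nu}$ be a finite sum with $\sum_{i\ge1}b_i=0$, and let $J\ne\mathbb R$ be an open interval. Suppose that $\phi$ vanishes at the finite endpoints of $J$ and that $b_i\ge0$ whenever $z_i\in J$. If $w$ is non-decreasing and $|\phi(y)|\le w(\operatorname{dist}(y,J))$ for $y\notin J$, then*
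$$\phi(x)\le(Pw)(\operatorname{dist}(x,\partial J))\qquad(x\in J).$$

**Lemma 5.** *Let $f$ be a ridge regression function and $Z=\{z\in\mathbb R:|f(z)|\le1\}$. Then*
$$|f(x)|\le1+C\left(\|f\|^{1/\nu}\operatorname{dist}(x,Z)\right)^{2\nu-1}\qquad(x\in\mathbb R).$$

*Proof.* For $\sigma<\beta<1+\sigma$, the operator $P$ multiplies $r^\beta$ by $\sin\pi\sigma/\sin\pi(\beta-\sigma)$. In particular, it fixes $r^{2\sigma}$ and multiplies $r^\nu$ by $\kappa$. Note that $2\sigma=2\nu-1<\nu$.

Let $w(r)=\min(r^\nu,r^{2\sigma})$ and $w_1(r)=\min(r^\nu,2)$. For $r\le1$ we have $w-Pw\ge(1-\kappa)r^\nu$ and $Pw_1\le r^\nu$. For $r\ge1$, since $P$ fixes $r^{2\sigma}$, formula (7) gives
$$(w-Pw)(r)\ge\frac\kappa{2\pi}r^\sigma\int_0^1\frac{v^{2\sigma}-v^\nu}{v^{1+\sigma}}dv,\qquad(Pw_1)(r)\le\frac\kappa\pi r^\sigma\int_0^\infty\frac{w_1(v)}{v^{1+\sigma}}dv.$$
Both integrals are positive and finite. Hence there is $A>0$, depending only on $\nu$, such that
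$$P(Aw+w_1)\le Aw.\tag{8}$$

Put $\rho(x)=\|f\|^{1/\nu}\operatorname{dist}(x,Z)$ and $u=(|f|-1)_+$. We have $0\in Z$, and (6) gives $u\le\rho^\nu$. So there is a least $\alpha\in[0,1]$ such that
$$u\le Aw(\rho)+\alpha\rho^\nu\quad\text{on }\mathbb R.$$
We will show that $\alpha=0$.

Let $J$ be a component of $\mathbb R\setminus Z$. By symmetry we may assume that $f>1$ on $J$. By (1), the function $\phi=f-1$ has the form required in Proposition 1. Its nodes $z_i$ are the signals and the point $0\notin J$. A signal $x_i\in J$ has the coefficient $(f(x_i)-y_i)/(2a)>0$.

Take $y\notin J$ and put $r=\|f\|^{1/\nu}\operatorname{dist}(y,J)$, so that $r\ge\rho(y)$. We have $f=1$ at the nearest endpoint of $J$. By (6), the value $f(y)$ clipped to $[-1,1]$ differs from 1 by at most $w_1(r)$. Therefore
$$|\phi(y)|\le u(y)+w_1(r)\le Aw(r)+w_1(r)+\alpha r^\nu.$$
The operator $P$ commutes with dilations, so Proposition 1 and (8) give $u\le Aw(\rho)+\kappa\alpha\rho^\nu$ on $J$. This holds for every $J$, and $u=0$ on $Z$. Thus $\alpha\le\kappa\alpha$, which means $\alpha=0$. ∎

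### 6.3 Localisation

Lemma 5 bounds a single prediction. To sum over the steps, we must show that distant outcomes have little influence where the variance is small.

We still assume $\nu>1/2$. Let $N(x,r)$ be the number of signals within distance $r$ of $x$, and put
$$\lambda=1-\frac1{2\nu},\qquad S(x,r)=1+\left(r^{2\nu}N(x,r)/a\right)^\lambda.$$
Fix a smooth function $\chi_0$ supported in $(-1/2,1/2)$ with $\chi_0(0)=1$. The following inequality, of Caccioppoli type, is proved in Appendix B.

**Proposition 2.** *Let $\chi(y)=\chi_0((y-x)/r)^2$. If $f\in\mathcal F_B$ satisfies $|f(y)|\le S(1+|y-x|/r)$ for all $y$, then*
$$\|\chi f\|^2-\langle f,\chi^2f\rangle\le CSr^{-\nu}\left(Sr^{-\nu}+\|\chi f\|\right).$$

**Lemma 6.** *Suppose that $y_i=0$ whenever $|x_i-x|>r$. Then the ridge regression function satisfies*
$$|f(y)|\le CS(x,r)(1+|y-x|/r)\qquad(y\in\mathbb R).\tag{9}$$
*If also $y_i=0$ whenever $|x_i-x|\le r/2$, then*
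$$|f(x)|\le C\sqrt{d(x)}\,r^{-\nu}S(x,r).\tag{10}$$

*Proof.* We may assume $f\ne0$. By (1), $\sum_i(y_i-f(x_i))f(x_i)=a\|f\|^2>0$. Hence some signal has $y_i\ne0$ and $|f(x_i)|\le1$, so $\operatorname{dist}(x,Z)\le r$. By (2), $\|f\|^2\le N(x,r)/a$. Lemma 5 now gives (9).

Under the second assumption the outcomes vanish on the support of $\chi$, so $Q(f,\chi^2f)=0$ by (1). Therefore
$$Q(\chi f,\chi f)=Q(\chi f,\chi f)-Q(f,\chi^2f)=\|\chi f\|^2-\langle f,\chi^2f\rangle.$$
Since $\|\chi f\|^2\le Q(\chi f,\chi f)$, Proposition 2 and (9) give $Q(\chi f,\chi f)\le Cr^{-2\nu}S(x,r)^2$. Substituting $g=\chi f$ into (3) proves (10). ∎

### 6.4 Returning to the Matérn Kernel

From now on, symbols without a subscript refer to the Matérn kernel, and the subscript $B$ refers to $\mathcal K_B$.

An affine change of variable only changes the parameters of the kernel, so we may take $X=[1/2,1]$. Multiplying the kernel and the ridge by the same constant changes neither $L_T$ nor $M_T$. We may therefore also assume that $m(u)=c_\nu\int e^{iu\xi}(b^2+\xi^2)^{-s}d\xi$.

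**Lemma 7.** *Let $f$ be a ridge regression function and $x\in X$. If $\nu\le1/2$, then $|f(x)|\le C$. If $\nu>1/2$ and $d(x)\le c_{\mathcal F}^22^{-2\nu j}$ for an integer $j\ge0$, then*
$$|f(x)|\le C\sum_{k=0}^j2^{-\nu(j-k)}S(x,2^{-k}).\tag{11}$$

*Proof.* Let $f_B=\sum_ic_i\mathcal K_B(x_i,\cdot)$, where $c_i=(y_i-f_B(x_i))/a$, be the ridge regression function of the same sample for $\mathcal K_B$.

We first check the claims for $f_B$. For $\nu\le1/2$ we know that $|f_B|\le1$. Let $\nu>1/2$. Restriction is bounded from $\mathcal F_B$ to $\mathcal F$, so (3) gives $d_B(x)\le Cd(x)$. Keeping all the signals, split the vector of outcomes into $j+1$ parts. Part $k<j$ is supported where $2^{-k-1}<|x_i-x|\le2^{-k}$, and part $j$ where $|x_i-x|\le2^{-j}$. Apply (10) to the first $j$ parts and (9) to the last. By linearity, (11) holds for $f_B$.

Put $S=1$ if $\nu\le1/2$ and $S=S(x,1)$ otherwise. It remains to prove that
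$$|f(x)-f_B(x)|\le CS\sqrt{d(x)},\tag{12}$$
since for $\nu>1/2$ this error is covered by the term $k=0$ of (11).

In both cases $|f_B(y)|\le CS(1+|y|)$ on $\mathbb R$. Let $\mu=\sum_ic_i\delta_{x_i}$, and fix a smooth $\chi_1$ supported in $(0,2)$ and equal to 1 on $X$. For a test function $\phi$ we have
$$\int\phi\,d\mu=\langle f_B,\chi_1\phi\rangle_B=c\int f_B\cdot(-\Delta)^s(\chi_1\phi),$$
where $(-\Delta)^s$ is the Fourier multiplier $|\xi|^{2s}$. The function $(-\Delta)^s(\chi_1\phi)$ has $L^2$-norm at most $C\|\phi\|_{H^{2s}}$. For $|y|\ge3$ its absolute value is at most $C\|\phi\|_{L^2}|y|^{-1-2s}$. As $2s>1$, we conclude that $\|\mu\|_{H^{-2s}}\le CS$.

Split the Fourier integrals for $\mathcal K$ and $\mathcal K_B$ at $|\xi|=1$. Near $X\times X$, the difference $\mathcal K-\mathcal K_B$ is then the sum of a smooth kernel and a convolution kernel with Fourier transform $O((1+|\xi|)^{-2s-2})$. Hence the function $\psi=\sum_ic_i(\mathcal K-\mathcal K_B)(x_i,\cdot)$ on $X$ satisfies
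$$\|\psi\|\le C\|\psi\|_{H^2(X)}\le C\|\mu\|_{H^{-2s}}\le CS.$$
By (1), for every $g\in\mathcal F$,
$$Q(f-f_B,g)=\sum_ic_ig(x_i)-\langle f_B,g\rangle=\langle\psi,g\rangle.$$
Taking $g=f-f_B$ gives $Q(g,g)\le\|\psi\|^2$, and (12) follows from (3). ∎

### 6.5 Summing over the Steps

Steps with $d_t=0$ contribute nothing to (4). Divide the others into the classes
$$\mathcal T_j=\left\{t:\ 2^{-2\nu(j+1)}<d_t/c_{\mathcal F}^2\le2^{-2\nu j}\right\},\qquad j=0,1,\ldots$$
Let $\mathcal D_k$ be the partition of $(0,1]$ into $2^k$ equal half-open intervals. For $I\in\mathcal D_k$ let $v_I=2^{-2\nu k}N_I/a$, where $N_I$ counts the signals $x_1,\ldots,x_T$ in $I$ and its two neighbours. Then $\sum_{I\in\mathcal D_k}v_I\le3\tau2^{-2\nu k}$.

Let $j\ge k$ and $I\in\mathcal D_k$. Since $\|\mathcal K(x,\cdot)-\mathcal K(z,\cdot)\|^2\le C|x-z|^{2\nu}$, we can cut $I\cap X$ into at most $C2^{j-k}$ pieces to which Lemma 1 applies with $\eta=c_{\mathcal F}^22^{-2\nu(j+1)}$. Each piece contains the signals of at most $Ca2^{2\nu j}$ steps from $\mathcal T_j$. The total number of signals in $I$ is also at most $N_I$. Hence
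$$\sum_{t\in\mathcal T_j,\ x_t\in I}\frac{d_t}a\le C\min\left(2^{j-k},\ 2^{-2\nu(j-k)}v_I\right).\tag{13}$$

Taking $k=0$ and summing over $j$ gives
$$\sum_t\frac{d_t}a\le C\sum_{j\ge0}\min\left(2^j,\tau2^{-2\nu j}\right)\le C\tau^{1/(2\nu+1)}.$$
The loss of a clipped prediction is at most $(\gamma_t-y_t)^2/(1+d_t/a)+4d_t/a$, so the upper bound in Part 2 follows. For $\nu\le1/2$ the unclipped predictions are bounded by Lemma 7, and (4) gives the upper bound in Part 1.

Now let $\nu>1/2$ and fix $\beta$ with $1<\beta<2\nu$. For $t\in\mathcal T_j$, Lemma 7 and the Cauchy–Schwarz inequality give
$$(\gamma_t-y_t)^2\le C\sum_{k=0}^j2^{-\beta(j-k)}\left(1+v_{I_k(t)}^\lambda\right)^2,$$
where $I_k(t)$ is the interval from $\mathcal D_k$ containing $x_t$. Substitute this into (4), apply (13), and sum over $j\ge k$. The sum converges because $\beta>1$, and we obtain
$$L_T-M_T\le C\sum_{k\ge0}\sum_{I\in\mathcal D_k}(1+v_I^\lambda)^2\min(1,v_I)\le C\sum_{k\ge0}\sum_{I\in\mathcal D_k}\min\left(v_I,v_I^{2\lambda}\right).$$
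Since $0<2\lambda<1$, the function $\min(v,v^{2\lambda})$ is increasing and concave. Jensen's inequality yields
$$L_T-M_T\le C\sum_{k\ge0}\min\left(\tau2^{-2\nu k},\ \tau^{2\lambda}2^{(1-2\lambda(2\nu+1))k}\right).$$

For $2^k\ge\tau^{1/(2\nu+1)}$ we use the first entry of the minimum. These terms sum to at most $C\tau^{1/(2\nu+1)}$.

For the remaining $O(\ln\tau)$ values of $k$ we use the second entry. These terms form a geometric progression that starts at $\tau^{2\lambda}=\tau^{2-1/\nu}$ and ends at the order $\tau^{1/(2\nu+1)}$. Its ratio equals 1 exactly when $(2-1/\nu)(2\nu+1)=1$. This is the equation $4\nu^2-\nu-1=0$, whose positive root is $\nu_*$.

For $\nu<\nu_*$ the last term dominates, and for $\nu>\nu_*$ the first term does. For $\nu=\nu_*$ the terms are equal, which produces the factor $\ln\tau$. This proves Theorem 2.

## Appendix A. A Prediction Formula

We prove Proposition 1. Formula (14) below is a form of the known predictor of fractional Brownian motion from its past [GN96]. The kernel in (16) is, up to sign, the Poisson kernel of [AJS18b].

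The class of functions $\phi$ in the proposition is preserved by affine changes of variable. It therefore suffices to consider $J=(0,\infty)$ and $J=(0,1)$.

*The half-line.* The representation of Mandelbrot and Van Ness [MVN68] gives
$$\mathcal K_B(x,z)=c\int_{\mathbb R}\Phi_u(x)\Phi_u(z)\,du,\qquad\Phi_u(x)=(x-u)_+^\sigma-(-u)_+^\sigma.$$
For $x>0$ put $\mathcal G_x\phi=\phi(x)+\int_0^\infty p(v)\phi(-xv)\,dv$. If $u\ge0$, then $\mathcal G_x\Phi_u=(x-u)_+^\sigma$.

If $u=-q<0$, then $\mathcal G_x\Phi_u=0$. By scaling it is enough to check this for $x=1$. Integration by parts gives
$$\frac\kappa\pi\int_0^\infty\frac{\Phi_u(-v)}{v^{1+\sigma}}\,dv=-\frac\kappa\pi\int_0^q(q-v)^{\sigma-1}v^{-\sigma}dv=-1.$$
The substitution $\xi=(q-v)/v$ shows that $\frac\kappa\pi\int_0^q\frac{(q-v)^\sigma}{v^\sigma(1+v)}\,dv=(1+q)^\sigma-1$. Hence
$$\frac\kappa\pi\int_0^\infty\frac{\Phi_u(-v)}{v^\sigma(1+v)}\,dv=(1+q)^\sigma-1-q^\sigma=\Phi_u(1)-1.$$
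Subtracting the second display from the first gives $\int_0^\infty p(v)\Phi_u(-v)\,dv=-\Phi_u(1)$, as required.

Since $\int|\Phi_u(y)\Phi_u(z)|\,du\le C|y|^\nu|z|^\nu$, Fubini's theorem applies and gives
$$\mathcal G_x\mathcal K_B(z,\cdot)=c\int_0^\infty(x-u)_+^\sigma(z-u)_+^\sigma\,du.\tag{14}$$
This is non-negative, and it vanishes for $z\le0$. The conditions $\phi(0)=0$ and $\sum_{i\ge1}b_i=0$ imply $\phi=-2\sum_{i\ge1}b_i\mathcal K_B(z_i,\cdot)$. Thus $\mathcal G_x\phi\le0$, and so
$$\phi(x)\le\frac\kappa\pi\int_{-\infty}^0\frac{x^s\,|\phi(y)|}{|y|^s\,|x-y|}\,dy,\tag{15}$$
where $s=1+\sigma$. The right-hand side is at most $(Pw)(x)$.

*The interval.* Let $J=(0,1)$ and consider the Kelvin transform
$$\tilde\phi(t)=|1+t|^{2\nu}\phi\!\left(\frac t{1+t}\right)=b_0|1+t|^{2\nu}+\sum_{i\ge1}b_i|(1-z_i)t-z_i|^{2\nu}.$$
Its nodes are $-1$ and the points $z_i/(1-z_i)$; a term with $z_i=1$ is a constant. The coefficients at the nodes sum to $\phi(1)=0$. A node is positive exactly when it comes from some $z_i\in J$, and $\tilde\phi(0)=0$. So (15) applies to $\tilde\phi$. Changing the variables back and using $2\nu=2s-1$, we get
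$$\phi(x)\le\frac\kappa\pi\int_{\mathbb R\setminus J}\frac{(x(1-x))^s\,|\phi(y)|}{(y(y-1))^s\,|x-y|}\,dy.\tag{16}$$

Put $r=x(1-x)$ and $v=y(y-1)$. Then $r\le\operatorname{dist}(x,\partial J)$ and $v\ge\operatorname{dist}(y,J)$, so $|\phi(y)|\le w(v)$. The points $y>1$ and $1-y$ give the same $v$, and
$$\left(\frac1{y-x}+\frac1{y-1+x}\right)dy=\frac{dv}{v+r}.$$
By (7), the right-hand side of (16) is at most $(Pw)(r)$. Since $Pw$ is non-decreasing, the proposition follows. ∎

## Appendix B. A Cut-off Inequality

We prove Proposition 2. The function $f(r\,\cdot)$ has norm $r^\nu\|f\|$, so we may take $r=1$.

For $g,h\in\mathcal F_B$ with $h$ compactly supported, let
$$\Gamma_{g,h}(u)=\frac12\int\big(g(y+u)+g(y-u)\big)h(y)\,dy=\Gamma_{g,h}(0)+2\pi\int(\cos u\xi-1)\,\hat g\,\overline{\hat h}\,d\xi.$$
The function $\xi^2\hat g\overline{\hat h}$ is integrable, so $\Gamma_{g,h}$ is twice continuously differentiable. For $1<s<3/2$, scaling shows that
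$$|\xi|^{2s}=c\int\left(\cos u\xi-1+\tfrac12u^2\xi^2\right)|u|^{-1-2s}du,$$
with a non-negative integrand. By Fubini's theorem,
$$\langle g,h\rangle=c\int\left(\Gamma_{g,h}(u)-\Gamma_{g,h}(0)-\tfrac12\Gamma_{g,h}''(0)u^2\right)|u|^{-2-2\nu}du.$$

Let $q(y,u)=(\chi(y+u)-\chi(y))/u$, with $q(y,0)=\chi'(y)$, and put
$$\Psi(u)=\int q(y,u)^2f(y)f(y+u)\,dy.$$
Expanding the square shows that $\Gamma_{f,\chi^2f}(u)-\Gamma_{\chi f,\chi f}(u)=u^2\Psi(u)/2$. Hence
$$\langle f,\chi^2f\rangle-\|\chi f\|^2=\frac c2\int(\Psi(u)-\Psi(0))\,|u|^{-2\nu}du.\tag{17}$$

The growth assumption gives $|\Psi(u)|\le CS^2$ for all $u$. As $2\nu>1$, the range $|u|\ge1$ contributes at most $CS^2$ in absolute value.

For $|u|\le1$ write
$$\Psi(u)-\Psi(0)=\int\big(q(y,u)^2-\chi'(y)^2\big)f(y)f(y+u)\,dy+\int\chi'(y)^2f(y)\big(f(y+u)-f(y)\big)\,dy.$$
The first integral is at most $CS^2|u|$ in absolute value. In the second, $\chi'^2\le C\chi$ because $\chi$ is the square of a smooth function. Applying (6) to $\chi f$ gives
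$$\chi(y)\,|f(y+u)-f(y)|\le\|\chi f\|\,|u|^\nu+CS|u|.$$
Thus $|\Psi(u)-\Psi(0)|\le CS(S+\|\chi f\|)|u|^\nu$. Since $\nu<1$, the range $|u|\le1$ contributes at most $CS(S+\|\chi f\|)$ to the absolute value of (17). ∎
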